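\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}
\def\Var{\mathsf{Var}}

\title{\LARGE \bf Countdown Structure of Optimal Finite-Memory Controllers\\ in Restart POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Restart POMDP, the state is seen only when the system is restarted. Under one-step cost deterioration, it is optimal to restart when the elapsed time reaches a threshold, so an optimal controller has to count. We ask what is optimal when the controller has only $M$ memory states. For the discounted and average cost criteria on a Borel state space, we prove that an optimal $M$-state controller can be chosen to be a randomized countdown. Its initial level is an explicit function of the observed state, and is monotone when the model is. For state costs in $[0,1]$, we then determine the worst-case increase of the average cost. With $N$ hidden states it is of order $\min\{1,N/M\}$, however slow the dynamics. With optimal thresholds at most $K\ge M$, it is of order $\min\{1,\sqrt{\ln(K/M)/M}\}$, with the sharp asymptotic constant $1/\sqrt{4\pi}$. For deterministic controllers it equals $(K-M)/(K+1)$.
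\end{abstract}

\section{Introduction}

A machine that is inspected only when it is replaced, or a sensor that is read only when it is reset, can be modelled as a Restart POMDP. Avrachenkov, Piunovskiy and Zhang \cite{APZ26} showed that, if the expected state cost deteriorates at each step, then an optimal policy restarts $k^\star(x)$ steps after observing the state $x$. For the average cost, under further assumptions, they also bounded $k^\star$ uniformly, and pointed out that this connects the model with finite-memory control. Indeed, if $k^\star\le K$, then $K$ memory states suffice. However, $K$ can be arbitrarily large even when there are two hidden states. We ask what replaces the threshold structure when the controller cannot count that far, and how much is lost.

Between restarts, a controller receives no input. Its memory is then an autonomous Markov chain, and the next restart occurs at an absorption time of that chain. This reduces the problem to the design of a timer. The difficulty is that a single chain must serve all post-restart states, whose preferred restart times may differ by many orders of magnitude.

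Our first result gives the form of the best design. Among all $M$-state controllers, an optimal one loads a level after each restart, lowers it by one with a level-dependent probability at each step, and restarts at zero. Cycles, branches, random loading and memory of earlier restarts bring no advantage. The level is given by a look-ahead rule, and it is nonincreasing in the observed state under stochastic monotonicity. We then use this structure to find the worst-case loss in average cost. It decays as $1/M$ when the number of hidden states is bounded, and as $\sqrt{\ln(K/M)/M}$ when only the thresholds are bounded. The examples giving the lower bounds satisfy the three assumptions of \cite{APZ26}.

We now turn to earlier work. Threshold rules for Markovian replacement go back to \cite{D63}. For general POMDPs, near optimality of finite-state controllers and of finite windows was established, under suitable conditions, in \cite{YB08} and \cite{KY22}. Information-theoretic lower bounds and a quantization design for discounted finite models appear in \cite{KES26}. These works do not identify an optimal controller of a given size, and finding one is NP-hard in general \cite{VLB12}. The benefit of randomization under a memory constraint is classical in hypothesis testing \cite{HC70}.

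The closest results concern absorption times. Aldous and Shepp \cite{AS87} proved that the Erlang law has the least coefficient of variation among phase-type laws of a given order. O'Cinneide \cite{OC91} strengthened this to the convex order, and Telek \cite{T00} found the least coefficient of variation in discrete time. Our Lemma~\ref{lem:compare} builds on the idea of \cite{AS87,OC91} of ordering the states by their mean absorption times and using the associated martingale. It supplies what the control problem needs: one comparison chain for all initial states, in discrete time and with discounting. The timer in the upper bound of Theorem~\ref{thm:K} is Morris's approximate counter \cite{M78} run backwards, with an exact initial segment as in \cite{NY22}. The latter paper determines the number of bits needed for approximate counting up to a constant factor. Here the task is to produce a delay, and we determine the number of states, including the leading constant.

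\section{Restart POMDP with finite memory}

Let ${\bf X}$ be a Borel space, $P$ a Markov kernel on ${\bf X}$, $\nu$ a distribution on ${\bf X}$, $F:{\bf X}\to[0,1]$ a measurable function, and $c>0$. The hidden state $X_0$ has law $\nu$, and $O_0=X_0$ is observed. At time $t$, one of two actions $A_t$ is taken:
\begin{itemize}
\item $n$: then $X_{t+1}\sim P(\cdot|X_t)$, and the observation is the blank symbol $O_{t+1}=*$;
\item $r$: then $X_{t+1}\sim\nu$ independently of the past, and $O_{t+1}=X_{t+1}$.
\end{itemize}
The one-step cost is $l_t=F(X_t)+c\,{\bf 1}\{A_t=r\}$. This is the model of \cite{APZ26} with a bounded state cost, after an affine normalization. We write $f_k:=P^kF$.

\begin{definition}
An \emph{$M$-state controller}, $M\ge1$, has a memory $Z_t\in\{1,\dots,M\}$ with $Z_0=1$, and draws $(A_t,Z_{t+1})$ from a stochastic kernel $\eta(\cdot\,|Z_t,O_t)$. It is \emph{deterministic} if all the measures $\eta(\cdot\,|z,o)$ are Dirac.
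\end{definition}

The kernel does not depend on $t$, since such dependence would provide a free clock. We consider the normalized discounted cost and the average cost,
\begin{align*}
J^\eta_\gamma&:=(1-\gamma)\,\EE\sum_{t\ge0}\gamma^tl_t,\qquad \gamma\in(0,1),\\
J^\eta_1&:=\limsup_{T\to\infty}\frac1T\,\EE\sum_{t<T}l_t.
\end{align*}
Thus $\gamma=1$ stands for the average cost here, and not for the total cost as in \cite{APZ26}. Let $J_{\gamma,M}$ be the infimum of $J_\gamma^\eta$ over all $M$-state controllers.

\begin{assumption}[Deterioration]\label{ass:det}
$PF\ge F$ on ${\bf X}$.
\end{assumption}

\begin{assumption}[Uniform convergence]\label{ass:conv}
There is a constant $L$ with $\sup_x|f_k(x)-L|\to0$ as $k\to\infty$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:det} makes $f_k(x)$ nondecreasing in $k$. Assumption~\ref{ass:conv} is needed only for $\gamma=1$. Under it, never restarting has average cost $L$, so $J_{1,M}\le L$.
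\end{remark}

\section{Reduction to timers}

A \emph{timer} with $M$ states is a substochastic matrix $S$ on $\{1,\dots,M\}$. The missing mass goes to an absorbing state $0$. Let $\tau_z$ be the absorption time from $z$, with $\tau_0=0$.

A controller has the timer $S(z,z'):=\eta(n,z'|z,*)$. On observing $x$, it either restarts at once, in which case we set $z=0$, or selects $n$ and a memory state $z$. It then selects $r$ after $\tau_z$ steps. Given $x$ and $z$, this delay is independent of the uncontrolled path from $x$. We call these $\tau_z+1$ steps a \emph{cycle}.

Put $[k]_\gamma:=\sum_{0\le j<k}\gamma^j$. For a random time $\tau$ and $g\in\mathbb R$, define
\begin{align*}
C_\gamma(\tau,x;g)&:=\EE\Big[\sum_{k=0}^{\tau}\gamma^k(f_k(x)-g)+c\gamma^\tau\Big],\\
\Psi_{\gamma,S}(g)&:=\int_{\bf X}\min_{z}C_\gamma(\tau_z,x;g)\,\nu(dx).
\end{align*}
The minimum is over $z\in\{0,\dots,M\}$, restricted to $\EE\tau_z<\infty$ if $\gamma=1$. The states with $\EE\tau_z<\infty$ form a closed set, and hence a timer in their own right.

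Under Assumption~\ref{ass:conv}, for each $g<L$ the numbers $f_k(x)-g$ exceed a positive constant for all large $k$. So there are $\alpha,\beta>0$, independent of $\gamma$, $\tau$ and $x$, with
\begin{equation}\label{eq:coercive}
C_\gamma(\tau,x;g)\ge\alpha\,\EE[\tau+1]_\gamma-\beta .
\end{equation}

\begin{lemma}\label{lem:red}
(a) Let $\Psi_{\gamma,S}(g)\ge0$. If $\gamma=1$, let also Assumption~\ref{ass:conv} hold and $g\le L$. Then every controller with timer $S$ has $J^\eta_\gamma\ge g$.

(b) Suppose the initial state of the timer is drawn from a law that depends only on the observed state $x$. Let $\tau(x)$ be the resulting delay, with finite mean if $\gamma=1$. Then, for all $g$,
\begin{equation}\label{eq:ratio}
J^\eta_\gamma-g=\frac{\int C_\gamma(\tau(x),x;g)\,\nu(dx)}{\int\EE[\tau(x)+1]_\gamma\,\nu(dx)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma<1$, and let $t_0=0,t_1,\dots$ be the starting times of the cycles, possibly infinite. The state observed at $t_j$ has law $\nu$ and is independent of the past and of the memory. Summing $\gamma^t(l_t-g)$ cycle by cycle gives
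\[
\frac{J^\eta_\gamma-g}{1-\gamma}\ge\Psi_{\gamma,S}(g)\sum_{j\ge0}\EE\gamma^{t_j},
\]
which proves (a). In case (b) the cycles are i.i.d., and equality holds with the numerator of \eqref{eq:ratio} in place of $\Psi_{\gamma,S}(g)$. Summing the geometric series gives \eqref{eq:ratio}.

Let $\gamma=1$. Then (b) is the renewal reward theorem. For (a), take $g'<g$, so that $\Psi_{1,S}(g')\ge g-g'>0$. As $\gamma\uparrow1$, the quantity $C_\gamma(\tau_z,x;g')$ tends to $C_1(\tau_z,x;g')$ if $\EE\tau_z<\infty$, and to $+\infty$ otherwise, by \eqref{eq:coercive}. Both limits are uniform in $x$. Hence $\Psi_{\gamma,S}(g')\ge0$, and so $J^\eta_\gamma\ge g'$, for $\gamma$ near $1$. The Abelian inequality $J_1^\eta\ge\limsup_{\gamma\uparrow1}J^\eta_\gamma$ completes the proof.
\end{proof}

\begin{definition}
A \emph{countdown} is a timer that moves from level $i\ge1$ to $i-1$ with probability $p_i$, and stays at $i$ with probability $q_i=1-p_i$. When $\gamma=1$ we require $p_i>0$.
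\end{definition}

The absorption time of a countdown from level $i$ is $T_i=\xi_1+\dots+\xi_i$, where the $\xi_j$ are independent geometric variables on $\{1,2,\dots\}$ with means $a_j:=1/p_j$ (and $\xi_j=\infty$ if $p_j=0$). We put $m_i:=\EE[T_i]_\gamma$. If all $p_j=1$, then $T_i=i$, and we recover the policies with thresholds at most $M$.

\section{Countdown structure for discounted and average cost criteria}

Throughout this section, $\gamma\in(0,1]$ is fixed.

\subsection{Existence of optimal controller and countdown structure}

Given a countdown, let $\sigma_i:=\xi_1'+\dots+\xi_i'$, where the $\xi_j'$ are independent and $\PP(\xi_j'=s)=(1-\gamma q_j)(\gamma q_j)^{s-1}$ for $s\ge1$. Then $\EE f_{\sigma_i}=R_1\cdots R_iF$, with the Markov kernels
\[
R_j:=(1-\gamma q_j)\sum_{s\ge1}(\gamma q_j)^{s-1}P^s .
\]

\begin{lemma}\label{lem:incr}
For every bounded sequence $(u_k)$ and every level $i\ge1$,
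\begin{equation}\label{eq:incr}
\EE\sum_{T_{i-1}<k\le T_i}\gamma^{k-1}u_k=(m_i-m_{i-1})\,\EE u_{\sigma_i}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\PP(\xi_i\ge s)=q_i^{s-1}$, the left side equals
\[
\EE\Big[\gamma^{T_{i-1}}\sum_{s\ge1}(\gamma q_i)^{s-1}u_{T_{i-1}+s}\Big].
\]
Also, $\gamma^s\PP(\xi_j=s)$ is proportional to $\PP(\xi_j'=s)$. So the left side is a multiple of $\EE u_{\sigma_i}$, with a factor independent of $u$. Taking $u\equiv1$ identifies the factor.
\end{proof}

The next lemma is the main tool. One countdown improves on a given timer for all initial states and all deteriorating costs at once.

\begin{lemma}[Comparison with a countdown]\label{lem:compare}
Consider a timer with $M$ states such that all $\mu_z:=\EE[\tau_z]_\gamma$ are finite. There are a countdown with at most $M$ levels and, for each $z$, a random level $I_z$, independent of the $\xi_j$, such that
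\begin{equation}\label{eq:compare}
\EE\sum_{k=1}^{T_{I_z}}\gamma^{k-1}u_k\le\EE\sum_{k=1}^{\tau_z}\gamma^{k-1}u_k
\end{equation}
for all bounded nondecreasing real sequences $(u_k)$. Moreover, $\max_im_i\ge\max_z\mu_z$, and $p_i=1$ whenever the open interval $(m_{i-1},m_i)$ contains some $\mu_z$.
\end{lemma}

\begin{proof}
Label the states so that $1\le\mu_1\le\dots\le\mu_M$, and put $\psi(m):=(m-1)/\gamma$. Conditioning on the first step gives
\begin{equation}\label{eq:mean}
\psi(\mu_z)=\sum_{z'}S(z,z')\mu_{z'},\qquad z\ge1.
\end{equation}
Define $m_0:=0$ and
\[
m_i:=\max\{\mu_i,\,1+\gamma m_{i-1}\}.
\]
Stop at the first index $M'$ with $(1-\gamma)m_{M'}=1$, or at $M'=M$ if there is none. By induction, $(1-\gamma)m_i\le1$. The $m_i$ increase strictly, and every $\mu_z$ lies in $[m_1,m_{M'}]$. Since $m_{i-1}\le\psi(m_i)\le m_i$, we can define $p_i\in[0,1]$ by
\[
\psi(m_i)=p_im_{i-1}+q_im_i .
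\]
If $\gamma=1$, then $p_i=1/(m_i-m_{i-1})>0$. The discounted means of this countdown satisfy the same recursion, which has a unique solution because $\gamma q_i<1$. So they are indeed the $m_i$.

Fix $(u_k)$. For $t\ge0$, let $W_t$ be the piecewise affine function on $[0,m_{M'}]$ that interpolates the values
\[
W_t(m_i):=\EE\sum_{k=1}^{T_i}\gamma^{k-1}u_{t+k}.
\]
By Lemma~\ref{lem:incr}, its slope on $[m_{i-1},m_i]$ is $\EE u_{t+\sigma_i}$. This is nondecreasing in $i$, so $W_t$ is convex. Conditioning on the first step of the countdown shows that
\begin{equation}\label{eq:W}
W_t(m)=u_{t+1}+\gamma W_{t+1}(\psi(m))
\end{equation}
for $m=m_1,\dots,m_{M'}$.

We claim that \eqref{eq:W} also holds for each $m=\mu_z$. Suppose $m_{i-1}<\mu_z<m_i$, so that $i\ge2$. If $m_i=\mu_i$, then $z<i$ and $\mu_z\le m_z\le m_{i-1}$, a contradiction. Hence $m_i=1+\gamma m_{i-1}$, that is, $p_i=1$. Then $\psi$ maps $[m_{i-1},m_i]$ into $[m_{i-2},m_{i-1}]$. Both sides of \eqref{eq:W} are therefore affine on $[m_{i-1},m_i]$, and they agree at its endpoints. This proves the claim, and also the last assertion of the lemma.

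By \eqref{eq:mean}, \eqref{eq:W}, convexity and $W_{t+1}(0)=0$,
\[
W_t(\mu_z)\le u_{t+1}+\gamma\sum_{z'}S(z,z')W_{t+1}(\mu_{z'}).
\]
Iterate this $j$ times from $t=0$. The remainder is at most $\gamma^j\PP(\tau_z>j)\,m_{M'}\sup_k|u_k|$ in absolute value, which tends to zero. So $W_0(\mu_z)$ is at most the right side of \eqref{eq:compare}. Finally, let $I_z$ be supported on two adjacent levels, with $\EE m_{I_z}=\mu_z$. Then the left side of \eqref{eq:compare} is $W_0(\mu_z)$.
\end{proof}

\begin{theorem}\label{thm:structure}
Let Assumption~\ref{ass:det} hold. If $\gamma=1$, let also Assumption~\ref{ass:conv} hold and $J_{1,M}<L$ (otherwise never restarting is optimal). Then the infimum $J_{\gamma,M}$ is attained by a countdown with at most $M$ levels which, after the observation of $x$, is started at the level
\begin{equation}\label{eq:level}
i^\star(x):=\#\Big\{i\ge1:\ R_1\cdots R_iF(x)<J_{\gamma,M}+\tfrac{1-\gamma}{\gamma}c\Big\}.
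\end{equation}
\end{theorem}

\begin{proof}
Since $\gamma^\tau=1-(1-\gamma)[\tau]_\gamma$, we have
\begin{equation}\label{eq:Cu}
C_\gamma(\tau,x;g)=F(x)-g+c+\gamma\,\EE\sum_{k=1}^\tau\gamma^{k-1}u_k,
\end{equation}
where $u_k:=f_k(x)-g-c(1-\gamma)/\gamma$ is bounded and nondecreasing. By Lemma~\ref{lem:compare}, for each timer $S$ with $M$ states there is a countdown $S'$ with
\begin{equation}\label{eq:dominate}
\Psi_{\gamma,S'}(g)\le\Psi_{\gamma,S}(g)\qquad\forall g\in\mathbb R.
\end{equation}
Adding levels on top, we may assume that $S'$ has exactly $M$ levels.

Put $g:=J_{\gamma,M}$. Take $g_j$ decreasing strictly to $g$, with $g_1<L$ if $\gamma=1$. For each $j$, some controller has cost below $g_j$. By Lemma~\ref{lem:red}(a) and \eqref{eq:dominate}, there is a countdown $S_j$ with $\Psi_{\gamma,S_j}(g_j)<0$. Along a subsequence, its parameters converge to some $p\in[0,1]^M$.

If $\gamma<1$, let $S$ be the countdown with parameters $p$. If $\gamma=1$, keep only the levels below the first zero of $p$. For a retained level $i$, the sequences $(\gamma^k\PP(T_i\ge k))_k$ converge termwise and so do their sums. They therefore converge in $\ell^1$, and $C_\gamma(T_i,x;g_j)$ converges uniformly in $x$. For a discarded level, $\EE T_i\to\infty$, and $C_1(T_i,x;g_j)\to\infty$ uniformly, by \eqref{eq:coercive} applied to $g_1$. Hence $\Psi_{\gamma,S}(g)\le0$.

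By \eqref{eq:Cu} and Lemma~\ref{lem:incr}, for the countdown $S$,
\begin{multline*}
C_\gamma(T_i,x;g)-C_\gamma(T_{i-1},x;g)\\
=\gamma(m_i-m_{i-1})\Big(\EE f_{\sigma_i}(x)-g-\tfrac{1-\gamma}{\gamma}c\Big).
\end{multline*}
The last factor is nondecreasing in $i$. So the measurable function $i^\star$ minimizes $C_\gamma(T_i,x;g)$ over $i$ for each $x$. By \eqref{eq:ratio}, the corresponding controller has cost at most $g$, and is thus optimal.
\end{proof}

\begin{remark}
The search over kernels $\eta$ on a Borel space is thereby reduced to a search over $p_1,\dots,p_M$ and one cutoff value. If all $p_j=1$, then $R_1\cdots R_iF=P^iF$, and \eqref{eq:level} is a threshold rule of the kind found in \cite{APZ26}. The memory constraint replaces the powers of $P$ by products of its resolvents.
\end{remark}

\subsection{Monotonicity of initial level in state}

Let ${\bf X}$ carry a partial order $\le_{\bf X}$. The kernel $P$ is stochastically monotone if it maps bounded measurable nondecreasing functions to nondecreasing functions.

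\begin{theorem}\label{thm:monotone}
In the setting of Theorem~\ref{thm:structure}, let $F$ be nondecreasing and $P$ stochastically monotone. Then $x\le_{\bf X}x'$ implies $i^\star(x)\ge i^\star(x')$. In particular, the delay after observing $x'$ is stochastically no larger than the delay after observing $x$.
\end{theorem}

\begin{proof}
Each $f_k$ is nondecreasing, and so is the mixture $R_1\cdots R_iF=\EE f_{\sigma_i}$. The set in \eqref{eq:level} therefore shrinks as $x$ increases. Finally, $T_i$ increases with $i$.
\end{proof}

\section{Loss from finite memory for average cost criterion}

From now on $\gamma=1$, and we drop it from the notation. Thus $m_i=a_1+\dots+a_i$ and $\Var\,T_i=\sum_{j\le i}a_j(a_j-1)$.

Let $J^\star$ be the infimum of the average costs of threshold policies with a bounded measurable threshold $k(\cdot)$. By \cite[Theorem 5]{APZ26}, $J^\star$ is attained and is the optimal average cost over all policies, provided that Assumption~\ref{ass:det} holds, the convergence in Assumption~\ref{ass:conv} is geometric, and
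\begin{equation}\label{eq:gain}
c<\sum_{k\ge0}(L-\nu f_k).
\end{equation}
Our upper bounds on $J_M-J^\star$ do not need the last two conditions. The models used for the lower bounds satisfy all three.

\subsection{Bounded number of hidden states}

Let $\Lambda(M,N)$ be the supremum of $J_M-J^\star$ over all models with $|{\bf X}|\le N$ that satisfy Assumptions~\ref{ass:det} and \ref{ass:conv}. For a general model, put
\[
D_k:=\sup_x\big(f_{k+1}(x)-f_k(x)\big),\qquad B:=\sum_{k\ge1}D_k .
\]

\begin{theorem}\label{thm:N}
Under Assumption~\ref{ass:det}, $J_M-J^\star\le B/M$. For all $M\ge1$ and $N\ge2$,
\[
\frac{N-1}{2e\,(M+N-1)}\le\Lambda(M,N)\le\min\Big\{1,\frac{N-1}{M}\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: upper bounds.} If $|{\bf X}|\le N$, then $B\le\sum_x(\lim_kf_k(x)-F(x))\le N-1$, because the term at a maximizer of $F$ vanishes. Never restarting shows that the loss is at most $1$. It remains to prove the bound $B/M$, and we may assume $B<\infty$. Note that $D_k$ is nonincreasing, since $f_{k+2}-f_{k+1}=P(f_{k+1}-f_k)$.

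Fix a threshold policy with $k(\cdot)\le K$, $K\ge1$, and a number $\varepsilon>B/M$. Put $m_0=0$. Let $m_i$ be the least integer $m>m_{i-1}$ such that $m=K$ or $\sum_{m_{i-1}<u\le m}D_u\ge\varepsilon$, and stop at $K$. There are at most $1+B/\varepsilon<M+1$ steps. So $a_i:=m_i-m_{i-1}$ defines a countdown with at most $M$ levels, and
\begin{equation}\label{eq:gap}
\sum_{v=1}^{a_i-1}D_{m_{i-1}+v}\le\varepsilon .
\end{equation}

Fix $x$, and put $\phi(k):=\sum_{j=0}^kf_j(x)$. Its second difference $\phi''(u):=f_{u+1}(x)-f_u(x)$ lies in $[0,D_u]$. For integers $y\ge0$, $a\ge1$ and $0\le h\le a$, summation by parts gives
\begin{multline}\label{eq:interp}
\Big(1-\frac ha\Big)\phi(y)+\frac ha\phi(y+a)-\phi(y+h)\\
=\sum_{v=1}^{a-1}\Big(\min\{v,h\}-\frac{vh}a\Big)\phi''(y+v).
\end{multline}

Let $Y_t$ be the level at time $t$ of the countdown started at $i$. The process $\phi(t+m_{Y_t})$ runs from $\phi(m_i)$ at time $0$ to $\phi(T_i)$ at time $T_i$. Given $Y_t=j\ge1$, its expected increment is the left side of \eqref{eq:interp} with $y=t+1+m_{j-1}$, $a=a_j$ and $h=a_j-1$. As $D$ is nonincreasing, this increment is at most $b_j/a_j$, where
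\[
b_j:=\sum_{v=1}^{a_j-1}vD_{m_{j-1}+v}\le\varepsilon a_j .
\]
The mean time spent at level $j$ is $a_j$. Hence $\EE\phi(T_i)\le\phi(m_i)+\sum_{j\le i}b_j$.

If $k(x)=0$, restart at once. Otherwise write $k(x)=m_{i-1}+h$ with $1\le h\le a_i$. Start the countdown at $I=i$ with probability $h/a_i$, and at $I=i-1$ otherwise. Then $\EE T_I=k(x)$. By \eqref{eq:interp} with $y=m_{i-1}$ and $a=a_i$, and by \eqref{eq:gap},
\begin{align*}
\EE\phi(T_I)-\phi(k(x))&\le\sum_{j<i}b_j+\sum_{v=1}^{a_i-1}\min\{v,h\}D_{m_{i-1}+v}\\
&\le\varepsilon m_{i-1}+\varepsilon h=\varepsilon k(x).
\end{align*}
The mean cycle length is unchanged, so by \eqref{eq:ratio} the average cost rises by at most $\varepsilon$.

\smallskip
\emph{Step 2: lower bound.} Put $H:=N-1$ and $\Delta:=H/(2e(M+H))$, and let $Q$ be large. Take ${\bf X}=\{1,\dots,H,\dagger\}$, with $\dagger$ absorbing and $F={\bf 1}_{\{\dagger\}}$. State $s$ persists with probability $\beta_s:=1/(1+\lambda_s)$, where $\lambda_s:=Q^{-2s}$, and otherwise moves to $\dagger$. With $\omega:=\sum_s(1-\beta_s)$, set $\nu(s):=(1-\beta_s)/\omega$ and
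\[
c:=\frac{H\kappa}{\omega},\qquad\kappa:=1-\frac2e-\Delta+\frac{M+2}Q .
\]
For large $Q$ we have $0<\kappa<1$, which gives $c>0$ and \eqref{eq:gain}. Here $L=1$ and $f_k(s)=1-\beta_s^k$. So, for any delays $\tau(s)$ with finite means,
\begin{multline}\label{eq:geo}
\omega\sum_s\nu(s)\,C(\tau(s),s;1-y)\\
=H\kappa+\sum_s\EE\big[y\beta_s\lambda_s(\tau(s)+1)-1+\beta_s^{\tau(s)+1}\big].
\end{multline}
Taking $\tau(s)=\lceil1/\lambda_s\rceil$ and using \eqref{eq:ratio}, we get
\[
\limsup_{Q\to\infty}J^\star\le1-1/e-\Delta .
\]

We now show that $J_M\ge1-1/e$. By Lemma~\ref{lem:red}(a) and \eqref{eq:dominate}, it suffices to show that \eqref{eq:geo} is nonnegative when $y=1/e$ and each $\tau(s)$ is some $T_i$ of one countdown with $M$ levels. Let $M_s$ be the number of levels $j$ with $1/Q<\lambda_sa_j\le Q$. These ranges are disjoint, so $\sum_sM_s\le M$.

Fix $s$ and $i$, and put $a_0:=1$ and $u:=\lambda_s\sum_{j=0}^ia_j$. The $s$th summand in \eqref{eq:geo} is
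\[
\Theta:=y\beta_su-1+\prod_{j=0}^i(1+\lambda_sa_j)^{-1}.
\]
Suppose $u\le Q$. Then $y\beta_su\ge yu-1/Q$. The factors with $\lambda_sa_j\le1/Q$ have product at least $1-(M+1)/Q$. There are at most $M_s$ other factors. By the AM--GM inequality, their product is at least $(1+u/M_s)^{-M_s}$, read as $1$ if $M_s=0$. A second use of AM--GM, on $M_s+1$ terms, gives
\begin{align*}
y(M_s+u)+\Big(1+\frac u{M_s}\Big)^{-M_s}&\ge y(M_s+1)e^{1/(M_s+1)}\\
&\ge y\Big(M_s+2+\frac1{2(M_s+1)}\Big).
\end{align*}
Therefore
\[
\Theta\ge-1+\frac2e+\frac1{2e(M_s+1)}-\frac{M+2}Q .
\]
The right side is negative. If $u>Q\ge6$, then $\Theta\ge0$, so the bound holds in that case too. Sum over $s$, and use $\sum_s(M_s+1)^{-1}\ge H^2/(M+H)$. The result is at least $-H\kappa$, as required. Letting $Q\to\infty$ gives $\Lambda(M,N)\ge\Delta$.
\end{proof}

\subsection{Bounded optimal thresholds}

For $1\le M\le K$, let $\Gamma(M,K)$ be the supremum of $J_M-J^\star$ over all models that satisfy Assumptions~\ref{ass:det} and \ref{ass:conv} and in which $J^\star$ is attained by a threshold $k^\star\le K$. Define $\Gamma^{\rm det}(M,K)$ in the same way, allowing only deterministic controllers.

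We use the following form of the central limit theorem \cite{G10}. Let $\zeta_j$ be finitely many independent centred variables with total variance $s^2>0$, let $\zeta$ be standard normal, and let $\phi$ be $1$-Lipschitz. Then
\begin{equation}\label{eq:clt}
\Big|\EE\phi\Big(\sum_j\zeta_j\Big)-\EE\phi(s\zeta)\Big|\le\frac1{s^2}\sum_j\EE|\zeta_j|^3 .
\end{equation}

\begin{lemma}\label{lem:dev}
Let $s^2=\Var\,T_i$ and $A\ge\max_{j\le i}a_j$. Then
\begin{align*}
\EE|T_i-m_i|&\le\sqrt{2/\pi}\,s+3A,\\
\inf_y\EE|T_i-y|&\ge\sqrt{2/\pi}\,s-3A .
\end{align*}
If $s^2\ge1/2$, then also $\inf_y\EE|T_i-y|\ge s/7$.
\end{lemma}

\begin{proof}
We may assume $s>0$. The variable $\zeta_j:=\xi_j-a_j$ has variance $s_j^2=a_j(a_j-1)$ and fourth moment $9s_j^4+s_j^2$. By the Cauchy--Schwarz inequality, $\EE|\zeta_j|^3\le s_j^2(9s_j^2+1)^{1/2}\le3As_j^2$. The first two bounds now follow from \eqref{eq:clt}, since $\EE|s\zeta-y|$ is least at $y=0$.

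If $s^2\ge1/2$, then $\EE(T_i-m_i)^4\le9s^4+s^2\le11s^4$. H\"older's inequality gives $\EE|T_i-m_i|\ge s/\sqrt{11}$. Finally, $\EE|T_i-m_i|\le2\,\EE|T_i-y|$ for all $y$.
\end{proof}

\begin{theorem}\label{thm:K}
Put $\ell:=\ln(K/M)$. There is an absolute constant $c_0>0$ such that, for all $1\le M\le K$,
\begin{equation}\label{eq:order}
c_0\min\big\{1,\sqrt{\ell/M}\big\}\le\Gamma(M,K)\le\min\big\{1,5\sqrt{\ell/M}\big\}.
\end{equation}
If $\ell\to\infty$ and $\ell/M\to0$, then
\begin{equation}\label{eq:sharp}
\Gamma(M,K)=(1+o(1))\sqrt{\frac{\ln(K/M)}{4\pi M}} .
\end{equation}
\end{theorem}

\begin{proof}
For a countdown, write $a(u):=a_i$ for $u\in(m_{i-1},m_i]$.

\smallskip
\emph{Step 1: upper bounds.} Given an integer $M_0\ge0$ and $\delta\in[0,1]$, put $a_i:=1$ for $i\le M_0$ and $a_i:=1+\delta(m_{i-1}+1)$ for $M_0<i\le M$. Then $a_{M_0+j}\ge(1+\delta)^j$. Suppose that $m_M\ge K$.

If $k:=k^\star(x)\le M_0$, start at level $k$, which gives the delay $k$ exactly. Otherwise let $m_{i-1}<k\le m_i$, and start at a random level $I\in\{i-1,i\}$ with $\EE m_I=k$. The mean cycle length is unchanged. Since $0\le f_j\le1$, the mean cycle cost rises by at most $\EE(T_I-k)^+=\frac12\EE|T_I-k|$. Hence
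\begin{equation}\label{eq:up}
\Gamma(M,K)\le\max_{M_0<k\le K}\frac{\EE|T_I-m_I|+\EE|m_I-k|}{2(k+1)} .
\end{equation}
We have $a_j\le1+\delta(k+1)$ for $j\le i$. Also $i\le k$, so $m_i-k\le m_i-i\le\delta(k+1)^2$. Therefore
\begin{align*}
\EE|m_I-k|&\le2(m_i-k)\\
&\le2\min\{1+\delta(k+1),\ \delta(k+1)^2\},\\
\EE\,\Var(T_I|I)&=\int_0^k(a(u)-1)\,du\le\frac{\delta(k+1)^2}2 .
\end{align*}

For \eqref{eq:order}, never restarting gives $\Gamma\le1$, so we may assume $\ell/M\le1/4$. Take $M_0=0$ and $\delta=e^{2\ell/M}-1\le3\ell/M$. By AM--GM, $m_M\ge M(1+\delta)^{M/2}=K$. The minimum above is at most $2\sqrt\delta\,(k+1)$. So the numerator in \eqref{eq:up} is at most $5\sqrt\delta\,(k+1)$, and $\Gamma\le5\sqrt{\ell/M}$.

For \eqref{eq:sharp}, fix $\varepsilon>0$, and take $M_0=\lfloor\sqrt M\rfloor$ and $\delta=(1+\varepsilon)\ell/M$. Eventually $m_M\ge K$, because
\[
1+\delta m_M\ge(1+\delta)^{M-M_0}=e^{(1+\varepsilon-o(1))\ell},
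\]
whereas $\delta K=(1+\varepsilon)\ell e^\ell$. By \eqref{eq:up}, Lemma~\ref{lem:dev} and Jensen's inequality,
\[
2\Gamma\le\sqrt{\delta/\pi}+5\delta+5/\sqrt M=(1+o(1))\sqrt{\delta/\pi}.
\]
Now let $\varepsilon\downarrow0$.

\smallskip
\emph{Step 2: a family of models.} Let ${\bf X}=\{-1,0,\dots,K\}$. Each $x\ge0$ moves to $x-1$, the state $-1$ is absorbing, and $F={\bf 1}_{\{-1\}}$. Thus $f_k(x)={\bf 1}\{k>x\}$ and $L=1$. Let $X\sim\nu$ be nonnegative, and put $c:=\frac12\EE(X+1)$, so that \eqref{eq:gain} holds. Then
\[
C(\tau,x;\tfrac12+\varepsilon)=c-\frac{x+1}2+\frac12\EE|\tau-x|-\varepsilon\,\EE(\tau+1).
\]
With $\varepsilon=0$, \eqref{eq:ratio} shows that $J^\star=1/2$, attained by $k^\star(x)=x$ on the support of $\nu$. Suppose that every timer with $M$ states satisfies
\begin{equation}\label{eq:d}
\int\min_z\EE|\tau_z-x|\,\nu(dx)\ge d\;\EE(X+1).
\end{equation}
Since $\tau+1\le|\tau-x|+x+1$, we get $\Psi_S(\frac12+\varepsilon)\ge0$ for $\varepsilon=d/(2+2d)$. By Lemma~\ref{lem:red}(a),
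\begin{equation}\label{eq:low}
\Gamma(M,K)\ge\frac d{2(1+d)} .
\end{equation}
The increments of $k\mapsto|k-x|$ are bounded and nondecreasing. So, in proving \eqref{eq:d}, we may replace the timer by its countdown from Lemma~\ref{lem:compare}.

\smallskip
\emph{Step 3: the lower bound in \eqref{eq:sharp}.} Let $U\in[M,K]$ have $\PP(U>u)=M/u$ for $M\le u<K$, and let $X=\lfloor U\rfloor$. Then $\EE U=M(1+\ell)$ and $\EE\sqrt U\le2\sqrt M$.

Put $\theta:=(\ell/M)^{3/4}$, so that eventually $\theta M\ge1$. Let $y_j:=M((1+\theta)^j-1)$, and let $H$ be the least index with $y_H\ge K$. Then $H=O(\ell/\theta)=o(M)$. Adjoin to the given timer $H$ states with geometric absorption times of means $y_1,\dots,y_H$. This can only decrease the left side of \eqref{eq:d}. Lemma~\ref{lem:compare} now gives a countdown with $M'\le M+H$ levels and $m_{M'}\ge K$, in which no interval $(m_{i-1},m_i)$ with $a_i>1$ contains a point $y_j$. Since $y_{j+1}-y_j=\theta(y_j+M)$,
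\begin{equation}\label{eq:fine}
a_i\le\theta(m_{i-1}+M)\quad\mbox{whenever }m_{i-1}<K .
\end{equation}

Put $w(u):=\int_0^ua(v)\,dv$, so that $\Var\,T_i=w(m_i)-m_i$. Fix $u\in[M,K]$ and a level $i$, and write $b:=\EE|T_i-u|$ and $A:=2\theta u$. By \eqref{eq:fine}, $a(\cdot)\le A$ on $(0,u]$. Let $j$ be the largest index with $j\le i$ and $m_j\le u$. Then $u-m_j\le b$ if $j=i$, and $u-m_j\le A$ otherwise. As $T_i-T_j$ is independent of $T_j$, Lemma~\ref{lem:dev} gives
\[
b\ge\inf_y\EE|T_j-y|\ge\sqrt{(2/\pi)\Var\,T_j}-3A .
\]
Consequently,
\begin{align*}
w(u)&\le\Var\,T_j+u+A(u-m_j)\\
&\le\frac\pi2(b+3A)^2+u+A(b+A)\\
&\le\frac\pi2\big(b+4A+\sqrt u\big)^2 .
\end{align*}
With $h:=\sqrt w$, this says that
\begin{equation}\label{eq:point}
\min_i\EE|T_i-u|\ge\sqrt{2/\pi}\,h(u)-8\theta u-\sqrt u .
\end{equation}

It remains to bound $\EE h(U)=MV$, where
\[
V:=\int_M^K\frac{h(u)}{u^2}\,du+\frac{h(K)}K .
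\]
Integration by parts shows that $\int_M^Kh'(u)u^{-1}du\le V$. Also $hh'=a/2$ almost everywhere, and $\int_0^Kdu/a(u)\le M'$. By H\"older's inequality,
\[
\ell=\int_M^K\Big(\frac h{u^2}\cdot\frac{h'}u\cdot\frac1{hh'}\Big)^{1/3}du\le V^{2/3}(2M')^{1/3}.
\]
Hence $V\ge\ell^{3/2}/\sqrt{2M'}$. By \eqref{eq:point} and $|X-U|\le1$, the left side of \eqref{eq:d} is at least
\[
\frac{M\ell^{3/2}}{\sqrt{\pi(M+H)}}-8\theta M(1+\ell)-2\sqrt M-1 .
\]
Since $\EE(X+1)=(1+o(1))M\ell$, condition \eqref{eq:d} holds with $d=(1-o(1))\sqrt{\ell/(\pi M)}$. Together with \eqref{eq:low} and Step 1, this proves \eqref{eq:sharp}.

\smallskip
\emph{Step 4: the lower bound in \eqref{eq:order}.} We may assume $K>M$. Take $X\equiv K$, and consider a level $i\le M$ of a countdown. If $m_i\le(K+M)/2$, then $\EE|T_i-K|\ge(K-M)/2$. Otherwise
\[
\Var\,T_i\ge m_i^2/M-m_i\ge(K-M)/2\ge1/2,
\]
and the last part of Lemma~\ref{lem:dev} applies. In both cases $\EE|T_i-K|\ge\sqrt{K-M}/10$. So \eqref{eq:low} holds with
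\begin{equation}\label{eq:single}
d=\frac{\sqrt{K-M}}{10(K+1)}\ge\frac{e^{-\ell}}{20}\sqrt{\frac\ell M}.
\end{equation}

By \eqref{eq:sharp}, there are constants $\ell_0\ge1$ and $\varepsilon_0>0$ such that $\Gamma\ge\frac14\sqrt{\ell/M}$ whenever $\ell_0\le\ell\le\varepsilon_0M$. The range $\ell\le\ell_0$ is covered by \eqref{eq:single}. For $\ell>\max\{\ell_0,\varepsilon_0M\}$, we use that $\Gamma$ is nondecreasing in $K$. If $\varepsilon_0M\ge\ell_0+1$, replace $K$ by $\lfloor Me^{\varepsilon_0M}\rfloor$ to get $\Gamma\ge\frac14\sqrt{\varepsilon_0/2}$. Otherwise $M$ is bounded, and \eqref{eq:single} with $K=M+1$ gives a positive absolute lower bound.
\end{proof}

The last result shows that these rates depend on randomization.

\begin{theorem}\label{thm:det}
For $1\le M\le K$,
\[
\Gamma^{\rm det}(M,K)=\frac{K-M}{K+1}.
\]
\end{theorem}

\begin{proof}
Never restarting loses at most $1-J^\star$. Replacing $k^\star$ by $\min\{k^\star,M\}$ increases $C(\cdot\,,x;J^\star)$ by at most $J^\star(k^\star(x)-M)^+$. By \eqref{eq:ratio}, this policy loses at most $J^\star(K-M)/(M+1)$. The smaller of the two bounds is at most $(K-M)/(K+1)$.

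Conversely, take the chain of Step 2 above with $X\equiv K$, but with $c=M+1$. The threshold $K$ attains $J^\star=(M+1)/(K+1)$. A deterministic timer that is absorbed visits no state twice, so each finite $\tau_z$ is at most $M$. Hence $\Psi_S(1)\ge c-(M+1)=0$. By Lemma~\ref{lem:red}(a), every deterministic $M$-state controller has cost at least $1$.
\end{proof}

\begin{remark}
As $K\to\infty$, the worst-case loss of deterministic controllers vanishes if and only if $M/K\to1$. By \eqref{eq:order}, that of randomized controllers vanishes if and only if $M/\ln K\to\infty$. We have not determined the best constant in Theorem~\ref{thm:N}, nor the loss when $N$ and $K$ are restricted together.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS87} D. Aldous and L. Shepp, ``The least variable phase type distribution is Erlang,'' \emph{Stochastic Models}, vol.~3, pp.~467--473, 1987.

\bibitem{APZ26} K. Avrachenkov, A. Piunovskiy and Y. Zhang, ``Threshold structure of optimal policies in Restart POMDPs,'' arXiv:2608.10936, 2026.

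\bibitem{D63} C. Derman, ``On optimal replacement rules when changes of state are Markovian,'' in \emph{Mathematical Optimization Techniques}, University of California Press, 1963.

\bibitem{G10} L. Goldstein, ``Bounds on the constant in the mean central limit theorem,'' \emph{Ann. Probab.}, vol.~38, pp.~1672--1689, 2010.

\bibitem{HC70} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol.~41, pp.~765--782, 1970.

\bibitem{KY22} A. D. Kara and S. Y\"uksel, ``Near optimality of finite memory feedback policies in partially observed Markov decision processes,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.

\bibitem{KES26} E. Kutay, A. Eryilmaz and N. Shroff, ``Finite-memory control of POMDPs: Fundamental limits and efficient design,'' arXiv:2611.03414, 2026.

\bibitem{M78} R. Morris, ``Counting large numbers of events in small registers,'' \emph{Commun. ACM}, vol.~21, pp.~840--842, 1978.

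\bibitem{NY22} J. Nelson and H. Yu, ``Optimal bounds for approximate counting,'' in \emph{Proc. PODS}, 2022; arXiv:2010.02116.

\bibitem{OC91} C. A. O'Cinneide, ``Phase-type distributions and majorization,'' \emph{Ann. Appl. Probab.}, vol.~1, pp.~219--227, 1991.

\bibitem{T00} M. Telek, ``Minimal coefficient of variation of discrete phase type distributions,'' in \emph{Proc. 3rd Int. Conf. on Matrix-Analytic Methods in Stochastic Models}, 2000.

\bibitem{VLB12} N. Vlassis, M. L. Littman and D. Barber, ``On the computational complexity of stochastic controller optimization in POMDPs,'' \emph{ACM Trans. Comput. Theory}, vol.~4, 2012.

\bibitem{YB08} H. Yu and D. P. Bertsekas, ``On near optimality of the set of finite-state controllers for average cost POMDP,'' \emph{Math. Oper. Res.}, vol.~33, pp.~1--11, 2008.

\end{thebibliography}

\end{document}
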